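# Local Computation of Fair Rates on Arbitrarily Crowded Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—London, Chen, Vardi and Wierman showed that a source in a network with $m$ sources and $n$ links can compute its own rate with $2^{O(\sigma^2)}\log(n+m)$ messages, at the approximation ratio of an online algorithm. Here $\sigma$ bounds both the number $k$ of links on a path and the number $\beta$ of sources on a link. For weighted $\alpha$-fair utilities with fixed $\alpha\ge1$, which include proportional fairness and potential delay, we obtain a $(1+\varepsilon)$-approximation with high probability from $2^{O(\varepsilon^{-5/2})}k^{O(1/\sqrt\varepsilon)}\log(n+m)$ messages. The bound is independent of $\beta$ and of the sizes of the coefficients. We assume packing constraints without minimum rates, and that each link knows the weights of its own sources. For proportional fairness the exponent of $k$ is optimal up to a constant factor, and for every $\alpha<1$ some dependence on $\beta$ is necessary. For fixed $\varepsilon$, the method also replaces $2^{O(\sigma^2)}$ by $\sigma^{O(\log\log\sigma)}$ for each fixed $\alpha\in(0,1)$, and by a quasi-polynomial for all continuous, nonnegative, nondecreasing concave utilities.**

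## I. Introduction

This paper asks how much communication one source needs in order to learn its rate in a nearly optimal bandwidth allocation. We work with *local computation algorithms* (LCAs) [3]. Each query is answered separately, and the answers must fit together into one feasible solution.

London, Chen, Vardi and Wierman [1] brought LCAs to network utility maximization (NUM). Their algorithm, LOCO, replays an online algorithm around the queried source. Their main theorem says that this preserves the competitive ratio and uses $2^{O(\sigma^2)}\log(n+m)$ messages with high probability, where $\sigma$ bounds the number of nonzeros in every row and column of the constraint matrix.

The parameter $\sigma$ combines two very different quantities. Paths tend to be short, but a single link may carry a large share of all the traffic. We show that for the standard fairness objectives only the path length matters. For fixed accuracy the dependence on it is polynomial, and for proportional fairness we determine the degree of the polynomial up to a constant factor.

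### A. Summary of Contributions

All results concern separable utilities and packing constraints, in the model of Section II.

1) We give an algorithm, LOPS (LOcal Price Sampling), for utilities whose curvature $-xf''(x)/f'(x)$ lies between $1$ and a constant. If links know the utilities of their own sources, it finds a $(1+\varepsilon)$-approximation with $2^{O(\varepsilon^{-5/2})}k^{O(1/\sqrt\varepsilon)}\log(n+m)$ messages per query, however many sources share a link (Theorems 1 and 2).

2) If the curvature lies between any two positive constants, then for fixed $\varepsilon$ LOPS uses $\sigma^{O(\log\log\sigma)}\log(n+m)$ messages (Theorem 1). A quasi-polynomial bound for nonnegative nondecreasing concave utilities follows (Corollary 3).

3) Proportional fairness requires $k^{\Omega(1/\sqrt\varepsilon)}$ messages, even when $\beta=2$ (Theorem 9). Every constant curvature below $1$ requires $\Omega(\beta)$ messages, even when $k=2$ (Theorem 10).

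### B. Related literature

LOCO, which was developed further in [2], rests on the conversion of online algorithms into LCAs [4], [5]. For packing and covering linear programs with bounded coefficients, a bound quasi-polynomial in $\sigma$ follows from the distributed algorithm of Kuhn, Moscibroda and Wattenhofer [6] and the reduction of Parnas and Ron [7]. Corollary 3 is of this known type, and we include it to cover throughput maximization. The recent set cover LCA of Mitrović, Ramachandran, Rubinfeld and Singhal [8] is also quasi-polynomial.

The closest work in technique is that of Cohen and Roghani [9]. They compute nearly maximum fractional matchings in graphs of degree $\Delta$ with $\Delta^{O(1/\varepsilon)}$ queries, by recursively sampling the iterates of an optimization method with Bernoulli factories [10]. We also represent iterates by recursively defined coins, and we credit that approach to them. Related recursions appear in [11], [12]. Our sampling lemma allows a small deterministic bias, which lets it handle arbitrary Lipschitz updates and large steps. Our lower bound in $k$ is a reduction from the matching lower bound of Behnezhad, Roghani and Rubinstein [13].

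Link prices for NUM go back to [14], [15], and $\alpha$-fairness to [16]. Width-independent distributed algorithms for fair packing are given in [17]–[19]. Their round bounds grow with the size of the network, and every node communicates in every round. Accelerated dual methods were applied to NUM in [20]. Our price update is a variant of Nesterov's method [21] in its Bregman form [22], with a look-ahead point that deliberately overestimates the next prices. We know of no earlier local approximation scheme for fair NUM that uses $\mathrm{poly}(\sigma)\,\mathrm{polylog}(n+m)$ messages.

## II. Network Utility Maximization

### A. Model

There are $m$ sources, $n$ links, a matrix $A\in\mathbb R_+^{m\times n}$ and capacities $c_j>0$. The problem is
$$\max\ f(x)=\sum_i f_i(x_i)\quad\text{subject to}\quad A^Tx\le c,\quad x\ge0 .$$
Write $i\sim j$ if $A_{ij}>0$. Each source uses between $1$ and $k$ links, and each link carries between $1$ and $\beta$ sources. Put $\sigma=\max\{k,\beta,3\}$. A maximum rate can be modeled by a private link, and minimum rates are zero. Logarithms are natural unless marked, vector inequalities are coordinatewise, and $|y|=\sum_jy_j$.

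A utility with positive derivative on $(0,\infty)$ has *curvature in* $[\gamma_1,\gamma_2]$ if
$$s^{-\gamma_2}\le f_i'(sx)/f_i'(x)\le s^{-\gamma_1}\qquad(x>0,\ s\ge1).$$
Its value at $0$ is the limiting value, possibly $-\infty$. The weighted $\alpha$-fair utility, defined by $f_i'(x)=w_ix^{-\alpha}$ with $w_i>0$, has curvature $\alpha$. The cases $\alpha=0,1,2$ are throughput, proportional fairness and potential delay.

A source knows its utility, its coefficients and the capacities of its links. A link knows its capacity and its coefficients. Every node knows the accuracy, the curvature bounds, $k$, $\beta$ and a polynomial upper bound on $n+m$. We call links *informed* if they also know the utilities of their own sources. This is automatic when all sources have the same known utility.

### B. Performance metrics

A *message* passes between a source and one of its links and holds $O(1)$ numbers or identifiers. Computation inside a node, including real arithmetic, is free. The random bits used for a query about source $i$ are fixed in advance and indexed by $i$. Thus the answers define one vector $x$, whatever the order of the queries. Our message bounds hold in the worst case.

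Fair utilities can be negative, so we measure approximation on the scale of the rates. A feasible $x$ is *$\varepsilon$-optimal* if
$$f(x)\ge f\big(x'/(1+\varepsilon)\big)\quad\text{for every feasible }x'.$$
For nonnegative concave utilities this implies approximation ratio $1+\varepsilon$. For proportional fairness it says that the weighted geometric mean of the rates is within a factor $1+\varepsilon$ of the optimum. For potential delay it says the same of the total delay.

### C. Prices

Let all curvatures lie in $[1/\Gamma,\Gamma]$, with $\Gamma\ge2$. Rescale the constraints so that every capacity equals $1+\varepsilon/2$. We analyze the slightly tighter program $A^Tx\le\mathbf 1$, whose optimal value we denote by $\mathrm{OPT}$.

The *demand* $X_i=(f_i')^{-1}$ satisfies
$$s^{-\Gamma}\le X_i(sq)/X_i(q)\le s^{-1/\Gamma}\qquad(q>0,\ s\ge1).\tag{1}$$
If the curvature is at least $1$, then the spending $qX_i(q)$ is nondecreasing in $q$.

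Prices $y$ induce rates $x_i(y)=X_i((Ay)_i)$ and loads $\ell(y)=A^Tx(y)$. Both are nonincreasing in $y$. Let
$$\mathcal L(x,y)=f(x)+\langle y,\mathbf 1-A^Tx\rangle,\qquad D(y)=\max_x\mathcal L(x,y)=\mathcal L(x(y),y),$$
and let $\operatorname{gap}(y)=D(y)-\mathrm{OPT}\ge0$.

By Slater's condition there are optimal prices $y^*$, and $x^*=x(y^*)$ is optimal. Put $q^*=Ay^*$ and $W=|y^*|=\sum_iq_i^*x_i^*$. For all $x\ge0$,
$$f(x)\le \mathrm{OPT}+\langle y^*,A^Tx-\mathbf 1\rangle .\tag{2}$$
The algorithm does not need to know $W$.

## III. Local Price Sampling

### A. An overview of LOPS

LOPS defines a global price iteration, which is never run in full, and estimates one coordinate of its output by sampling. The sampling cost is governed by the product, over all steps, of the factors by which a price can change. We therefore need an iteration that converges quickly while its prices move slowly.

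We distinguish *case (a)*, in which all curvatures lie in $[1,\Gamma]$ and links are informed, from the general *case (b)*.

Sampling perturbs the updates slightly. We write $v\approx_\eta F$ to mean that $v$ is some number in $[F,e^\eta F]$. An *execution* is any choice of such numbers, and our analysis holds for every execution.

*Step 1) Anchor prices.* Link $j$ computes a price $b_j$ and a probability distribution $(p_{ij})_{i\sim j}$.

- In case (a), $b_j$ is the solution of $\sum_{i\sim j}A_{ij}X_i(A_{ij}b_j)=1$, and $p_{ij}=A_{ij}X_i(A_{ij}b_j)$. Put $R_0=2^\Gamma k$.
- In case (b), let $\xi_i=\min_{j\sim i}1/(\beta A_{ij})$ and $b_j=\beta\sum_{i\sim j}\xi_if_i'(\xi_i)$, and let the distribution be uniform. Put $R_0=\sigma^{\Gamma+2}$.

For a sufficiently large absolute constant $C$, set
$$\lambda=\frac{240R_0}{\varepsilon},\qquad \phi=\frac b\lambda,\qquad \Lambda=2(\Gamma+1)\log\lambda+C(\Gamma^9+\varepsilon^{-2}),\qquad M=\Lambda^{1/3},\qquad V=\log M .$$
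All prices will stay above the floor $\phi$. To *measure* the loads at $y$ with tolerance $\eta$ is to set
$$v_{ij}\approx_\eta A_{ij}x_i(y)+\eta p_{ij},\qquad \hat\ell_j=\sum_{i\sim j}v_{ij}.$$
Thus $\ell_j(y)\le\hat\ell_j\le e^\eta(\ell_j(y)+\eta)$.

*Step 2) Warm start.* The following routine reduces the total price while ending with feasible loads.

> **Stage$(h)$.** Put $\eta=1/10$, $T=\lceil\Lambda\rceil$ and $y^0=h$. For $t=0,\dots,T-1$, measure $\hat\ell^t$ at $y^t$ and set
> $$y_j^{t+1}\approx_\eta h_j+y_j^t\min\{2^{16},(1+\hat\ell_j^t)/8\}.$$
> Return $2^{21\Gamma+1}\bar y$, where $\bar y=\frac1T\sum_{t<T}y^t$.

*Step 3) Acceleration.* The following routine reduces the gap by a constant factor, down to order $\delta^2W$. We write $[g]_V$ for the point of $[-V,V]$ nearest to $g$.

> **Epoch$(y^0,\delta)$.** Put $z^0=\phi$ and
> $$a=\frac V\delta,\quad \tau=\Big\lceil\frac{16\Lambda}V\Big\rceil,\quad \theta=\frac{\delta}{32\Gamma\tau},\quad T=\Big\lceil\frac3\theta\Big\rceil,\quad\eta=\frac\theta{4a}.$$
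> For $t=1,\dots,T$:
> 1. Measure $\hat\ell^t$ at $\tilde y^t=(1-\theta)y^{t-1}+2\theta Mz^{t-1}$.
> 2. With $g_j^t=a(\hat\ell_j^t-1)-3\theta$, set $z_j^t\approx_\eta\max\{\phi_j,\ z_j^{t-1}\exp([g_j^t]_V)\}$.
> 3. Set $y^t=(1-\theta)y^{t-1}+\theta z^t$.
>
> Return $y^T$ and $\bar x=\sum_t\omega_tx(y^t)/\sum_t\omega_t$, where $\omega_t=\theta(1-\theta)^{T-t}$.

**Algorithm 1: LOPS**

1. Define $b$, $p$ and $\phi$ as above.
2. In case (a), set $y\leftarrow\text{Stage}(\phi)$. In case (b), start from $y=b$ and $R=R_0$, and repeat the following $\lceil(\Gamma+1)\log\log_2R_0\rceil$ times:
$$\mu\leftarrow R^{1/(\Gamma+1)},\qquad y\leftarrow\text{Stage}(\phi+y/\mu),\qquad R\leftarrow2^{26\Gamma}\mu^\Gamma .$$
3. Apply $(y,\bar x)\leftarrow\text{Epoch}(y,1)$ a total of $\lceil14\Gamma^2\rceil$ times. Then apply $(y,\bar x)\leftarrow\text{Epoch}(y,\delta)$ for $\delta=1,\frac12,\frac14,\dots,\delta_*$, where $\delta_*$ is the first of these values with $12\delta_*^2\le\varepsilon$.
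4. On query $i$, estimate the final $\bar x_i$ with the coins of Lemma 7.

### B. Analysis of LOPS

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\Gamma\ge2$, and let every utility have curvature in $[1/\Gamma,\Gamma]$. With probability $1-1/\mathrm{poly}(n,m)$, the answers of LOPS form an $\varepsilon$-optimal solution.*

*(a) If all curvatures lie in $[1,\Gamma]$ and links are informed, the number of messages per query is at most*
$$\exp\!\Big(\Gamma^{O(1)}(\log k+\varepsilon^{-2})\,\varepsilon^{-1/2}\Big)\log(n+m).$$

*(b) In general, it is at most*
$$\exp\!\Big(\Gamma^{O(1)}(\log\sigma+\varepsilon^{-2})(\varepsilon^{-1/2}+\log\log\sigma)\Big)\log(n+m).$$

Taking $\Gamma=\max\{2,\alpha\}$ in part (a) gives our result for fair rate control.

**Theorem 2.** *Fix $\alpha\ge1$. For weighted $\alpha$-fair utilities and informed links, LOPS is $\varepsilon$-optimal with probability $1-1/\mathrm{poly}(n,m)$ and uses $2^{O(\varepsilon^{-5/2})}k^{O(1/\sqrt\varepsilon)}\log(n+m)$ messages per query.*

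An uninformed link can ask its sources for their weights whenever it is visited, which multiplies this bound by $O(\beta)$. The next result follows from Theorem 1(b) by smoothing; see Appendix E.

**Corollary 3.** *For continuous, nonnegative, nondecreasing concave utilities, there is an LCA that is feasible and has approximation ratio $1+\varepsilon$ with probability $1-1/\mathrm{poly}(n,m)$. It uses $2^{\mathrm{poly}(\varepsilon^{-1}\log\sigma)}\log(n+m)$ messages per query.*

The proof of Theorem 1 needs one lemma for each step of the algorithm. The four lemmas are proved in Appendices A–D.

**Lemma 4.** *We have $|b|\le R_0W$. If $s\ge1$ and $y\ge b/s$, then $A_{ij}x_i(y)\le s^\Gamma p_{ij}$ for all $i\sim j$. If also $y_j\ge s^\Gamma b_j$, then $\ell_j(y)\le1$.*

In particular, $\ell(b)\le\mathbf 1$ and $|\phi|\le\varepsilon W/240$.

**Lemma 5.** *Let $h\ge\phi$. Put $B=W$ in case (a) and $B=W\max_j\ell_j(h)$ in case (b). The output $y'$ of Stage$(h)$ satisfies*
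$$y'\ge\phi,\qquad \ell(y')\le\mathbf 1,\qquad |y'|\le2^{24\Gamma}(|h|+B).$$

**Lemma 6.** *Let $\sqrt{\varepsilon/48}\le\delta\le1$, $y^0\ge\phi$ and $\ell(y^0)\le(1+\delta/2)\mathbf 1$. The output of Epoch$(y^0,\delta)$ satisfies $y^T\ge\phi$ and*
$$\ell(y^T)\le(1+\delta/4)\mathbf 1,\qquad A^T\bar x\le(1+\delta^2)\mathbf 1,\qquad \operatorname{gap}(y^T)\le\tfrac1{16}\operatorname{gap}(y^0)+2\delta^2W .$$
*If $\operatorname{gap}(y^0)\le16\delta^2W$, then also $f(\bar x)\ge\mathrm{OPT}-3\delta^2W$.*

To state the sampling lemma, define a *circuit* to be a collection of positive values arranged in levels $0,\dots,H$. The values on level $0$ are given. A *form* is a nonzero linear combination of values with nonnegative coefficients. Each value on a level $d\ge1$ has a rule
$$v\approx_\eta F(u_1,\dots,u_r),$$
where $r\le3$, the $u_s$ are forms in lower levels, and $F$ is a positive function on $(0,\infty)^r$. We call $u_1$ the *predecessor* of $v$. The function $F$ need not depend on it.

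Level $d$ has *size* $K_d\ge2$ if each of its rules satisfies three conditions:

- $1/K_d\le\eta\le1$.
- $\log F$ is $K_d$-Lipschitz in $(\log u_1,\dots,\log u_r)$, in the maximum norm.
- $1/K_d\le F/u_1\le K_d$ in every execution.

Define *scales* by $\pi(v)=v$ on level $0$ and $\pi(v)=e^{\eta/2}K_d\,\pi(u_1)$ on level $d$, and extend $\pi$ linearly to forms. We represent forms by coins, which are tossed by tossing other coins. The *cost* of a procedure is the number of level-$0$ coins that it tosses.

**Lemma 7.** *Every circuit has an execution with the following property, for some $Z=\prod_dK_d^{O(1)}$. Each form $u$ has a coin that shows heads with probability $u/\pi(u)$ and has expected cost at most $Zu/\pi(u)$. Moreover, for every integer $N\ge1$ there is an estimator $\hat u$, of expected cost at most $NZ$, such that for all $\zeta>0$,*
$$\Pr\big[\,|u/\hat u-1|>\zeta\,\big]\le 1/(N\zeta^2).$$

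Steps 1–3 of LOPS form a circuit whose level-$0$ values are the $b_j$ and the $p_{ij}$. Each simultaneous assignment by $\approx_\eta$ is a level. The remaining prices, the sums $(Ay)_i$ and the measured loads are forms. The predecessor of a price update is the price that it replaces. The predecessor of $v_{ij}$ is the previous $v_{ij}$ in the same call to Stage or Epoch, or $p_{ij}$ for the first measurement of the call.

**Claim 8.** *A call to Stage contributes $O(\Gamma\Lambda)$ to $\sum_d\log K_d$. A call to Epoch contributes $O(\Gamma^2\Lambda/\delta)$.*

*Proof.* Every epoch has $\delta^2\ge\varepsilon/48$. For large $C$ this gives $1/\delta\le\Lambda^{1/4}$ and $\Gamma\le\Lambda^{1/9}$, and hence
$$2\le V\le a,\qquad 4(1+a)\le M,\qquad 150\Gamma^3Ma+12\le\Lambda,\qquad 1/\theta\le\Lambda^2\le e^{\Lambda/2}.\tag{3}$$

A measurement rule is $\Gamma$-Lipschitz by (1). For the first measurement of a call, Lemma 4 gives $F/u_1\in[\eta,\lambda^\Gamma+1]$, so $\log K_d=O(\Lambda)$. For a later one, suppose the two consecutive measured price vectors agree within a factor $s$. Then $F/u_1\in[e^{-\eta}s^{-\Gamma},s^\Gamma]$.

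In Stage we have $y^t\ge h$, so the price rule has $F/u_1\in[1/8,2^{16}+1]$. It is $2$-Lipschitz. Each of the remaining $O(\Lambda)$ levels therefore has $\log K_d=O(\Gamma)$.

In Epoch we have $z^{t-1}\ge\phi$, so the price rule has $F/u_1\in[1/M,M]$. Where the clipping is inactive, $a\hat\ell_j^t\le a+V+3\theta$, so the rule is $4a$-Lipschitz. Also $1/\eta\le M^7$. From $z^{t-1}/M\le z^t\le2Mz^{t-1}$ and $\theta z^t\le y^t$ we get
$$\phi\le y^t\le\tilde y^t\le2M^2y^t,\qquad y^t/2\le\tilde y^{t+1}\le3My^t.\tag{4}$$
So consecutive measured vectors agree within a factor $4M^2$, and each remaining level has $\log K_d=O(\Gamma V)$. There are $2T=O(\Gamma\Lambda/(V\delta))$ levels in all. □

*Proof of Theorem 1.* Fix the execution given by Lemma 7. It depends only on the instance, so all queries refer to the same vector $\bar x$.

*Warm start.* We claim that Step 2 ends with $y\ge\phi$, $\ell(y)\le\mathbf 1$ and $|y|\le2^{53\Gamma^2}W$. In case (a) this is immediate from Lemma 5.

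In case (b), the invariant "$\ell(y)\le\mathbf 1$ and $|y|\le RW$" holds initially by Lemma 4. For $h=\phi+y/\mu$ it gives $|h|\le2\mu^\Gamma W$, and by (1) it gives $B\le\mu^\Gamma W$. Lemma 5 then restores the invariant for the new $R$. After $s$ repetitions,
$$\log_2R\le26\Gamma(\Gamma+1)+e^{-s/(\Gamma+1)}\log_2R_0,$$
which is at most $53\Gamma^2$ at the end.

*Acceleration.* Since $A^Tx(y)\le\mathbf 1$, we have $\operatorname{gap}(y)\le|y|$. By Lemma 6, the first $\lceil14\Gamma^2\rceil$ epochs bring the gap below $16W$.

An epoch that starts with gap at most $16\delta^2W$ ends with gap at most $3\delta^2W\le16(\delta/2)^2W$. Its final loads are at most $1+\delta/4$. The hypotheses of Lemma 6 therefore persist when $\delta$ is halved. The last epoch yields
$$A^T\bar x\le(1+\delta_*^2)\mathbf 1,\qquad f(\bar x)\ge\mathrm{OPT}-\varepsilon W/4 .$$

Now let $\bar x\le x\le(1+\delta_*^2)\bar x$. The loads of $x$ are at most $1+\varepsilon/4$, so $x$ is feasible for the true capacities. If $x'$ is feasible for the true capacities, then $x'/(1+\varepsilon)$ has loads at most $1-\varepsilon/4$. By (2),
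$$f\big(x'/(1+\varepsilon)\big)\le\mathrm{OPT}-\varepsilon W/4\le f(x).$$
Hence every such $x$ is $\varepsilon$-optimal.

*Answering a query.* In one trial, source $i$ estimates the $T$ forms $(Ay^t)_i$ of the last epoch, using $\zeta=\delta_*^2/(8\Gamma)$ and $N=\lceil10T/\zeta^2\rceil$. It substitutes the estimates into the formula for $\bar x_i$ and multiplies by $e^{\delta_*^2/4}$. By (1) and a union bound, the result lies in $[\bar x_i,(1+\delta_*^2)\bar x_i]$ with probability at least $0.9$.

We abort the trial, with result $0$, if its cost exceeds $10TNZ$. By Markov's inequality it still succeeds with probability at least $0.8$. The source returns the median of $O(\log(n+m))$ independent trials. A Chernoff bound and a union bound show that all answers lie in their intervals with probability $1-1/\mathrm{poly}(n,m)$.

*Messages.* In Appendix D, the coin of a form picks one term, with probability proportional to that term's scale, and tosses the coin of that term. By induction, the scale of a price of link $j$ is $b_j$ times a factor that depends only on its position in the algorithm. The scale of $v_{ij}$ is $p_{ij}$ times such a factor.

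So link $j$ tosses the coin of $\hat\ell_j$ by calling one source drawn from $(p_{ij})$. Source $i$ tosses the coin of $(Ay)_i$ by calling one link drawn in proportion to $A_{ij}b_j$. Collecting the anchor data afresh at every call takes $O(k)$ messages in case (a) and $O(\sigma^2)$ messages in case (b).

The tree of calls has depth $O(H)$, and its leaves are the level-$0$ tosses. A trial thus makes $O(HTNZ)$ calls. Let $S$ be the number of stages. By Claim 8, the logarithm of the number of messages in a trial is
$$O\big(\Gamma\Lambda S+\Gamma^4\Lambda+\Gamma^2\Lambda/\sqrt\varepsilon\big).$$
In case (a), $S=1$ and $\Lambda\le\Gamma^{O(1)}(\log k+\varepsilon^{-2})$. In case (b), $S\le\Gamma^{O(1)}\log\log\sigma$ and $\Lambda\le\Gamma^{O(1)}(\log\sigma+\varepsilon^{-2})$. □

### C. Contrasting LOPS and LOCO

LOCO reproduces an online run exactly, so it inspects all earlier sources on each link that it visits. LOPS needs only the approximate load of a link. When the curvature is at least $1$, Lemma 4 shows that the link can find a suitable distribution for sampling this load without sending any message. This is why $\beta$ disappears from the bound.

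LOCO can wrap any suitable online algorithm, including one for a covering problem. LOPS is specific to packing constraints, but it needs no online algorithm and its accuracy can be chosen freely.

## IV. Case Study: Limits for Fair Rate Control

We now show that both the exponent and the threshold $\alpha\ge1$ in Theorem 2 are necessary. In this section an algorithm is *correct* if it is $\varepsilon$-optimal with probability at least $0.9$. All instances have a $0/1$ matrix and one common utility, so their links are informed.

### A. Dependence on the path length

We use the following result [13, Theorem 2]. Let $\kappa\le0.01$ and $\log^4m\le\Delta\le m^\kappa$. Consider algorithms that, given an $m$-vertex bipartite graph of maximum degree $\Delta$ with matching number $\nu$, return a number in $[\nu-\kappa m,\nu]$ with probability at least $0.51$. Every such algorithm makes $\Delta^{\Omega(1/\kappa)}$ adjacency list queries on some graph.

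**Theorem 9.** *Fix a sufficiently small $\varepsilon>0$. For infinitely many $k$, every correct LCA for $f_i=\log$ uses $k^{\Omega(1/\sqrt\varepsilon)}$ messages for some query, on an instance with $\beta=2$ and $n+m\le k^{O(1/\sqrt\varepsilon)}$.*

*Proof.* Put $\delta=\sqrt\varepsilon$, $\kappa=3\delta$ and $\Delta=\lfloor m^{\kappa/3}\rfloor$, with $m$ large. Given a bipartite graph as above, create a source for each vertex. Impose $x_u+x_v\le2$ for each edge and $x_v\le1+\delta$ for each vertex. Then $\beta=2$ and $k=\Delta+1$.

Summing the constraints of a maximum matching and of its unmatched vertices shows that every feasible $x$ has
$$\sum_v(x_v-1)\le\delta(m-2\nu).$$
By König's theorem there is a vertex cover of size $\nu$. The vector $x'$ that equals $1-\delta$ on this cover and $1+\delta$ elsewhere is feasible. Since $\log(1\pm\delta)\ge\pm\delta-\delta^2$, every $\varepsilon$-optimal $x$ has
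$$\sum_v(x_v-1)\ge\sum_v\log x_v\ge\sum_v\log x_v'-\varepsilon m\ge\delta(m-2\nu)-2\varepsilon m .$$

Querying $O(\varepsilon^{-2})$ random sources determines $\sum_vx_v$ to within $\varepsilon m$ with probability $0.9$. This determines $\nu$ to within $\frac32\delta m$. After a shift, we have an estimate in $[\nu-\kappa m,\nu]$ with probability at least $0.8$.

The data of any node can be obtained with $O(\Delta)$ adjacency list queries. An LCA that uses $Q$ messages therefore gives an estimator with $O(\varepsilon^{-2}\Delta(Q+1))$ queries. Hence $Q\ge k^{\Omega(1/\sqrt\varepsilon)}$. □

On these instances $\log(n+m)=k^{o(1)}$ as $k$ grows, so the upper bound of Theorem 2 is $k^{O(1/\sqrt\varepsilon)}$.

### B. Dependence on the number of sources per link

**Theorem 10.** *Let $0\le\alpha<1$, $\varepsilon\le1/2$ and $\beta\ge2$. Every correct LCA for $f_i(x)=x^{1-\alpha}$ uses $\Omega(\beta)$ messages for some query, on an instance with $k=2$.*

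*Proof.* Let $\beta$ sources share one link of capacity $1$, and give each source a private link. In instance $I_P$, the private links of the sources in the set $P$ have capacity $1$. The others have a capacity $\zeta>0$ so small that
$$\beta\zeta^{1-\alpha}<(2/3)^{1-\alpha}-(1/2)^{1-\alpha}.$$
Then every $\varepsilon$-optimal solution of $I_{\{i\}}$ has $x_i>1/2$.

Choose distinct $i,i'$ uniformly at random. On $I_{\{i\}}$, a query about $i$ that uses $Q$ messages reaches $i'$ or its private link with probability at most $Q/(\beta-1)$. If it does not, it gives the same answer on $I_{\{i,i'\}}$. The same holds with $i$ and $i'$ exchanged.

So on $I_{\{i,i'\}}$ both answers exceed $1/2$ with probability at least $0.8-2Q/(\beta-1)$. This event violates feasibility, so its probability is at most $0.1$. Thus $Q\ge0.35(\beta-1)$. □

## V. Concluding Remarks

For weighted $\alpha$-fair utilities and informed links, a message bound of the form $O_{k,\varepsilon,\alpha}(\log(n+m))$ is possible exactly when $\alpha\ge1$. For proportional fairness, the best exponent of $k$ is $\Theta(1/\sqrt\varepsilon)$.

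Our constants are large, and we make no claim about practical performance. It remains open how far the factor $2^{O(\varepsilon^{-5/2})}$ can be reduced, and whether the term $\log\log\sigma$ in Theorem 1(b) is needed.

## References

[1] P. London, N. Chen, S. Vardi, and A. Wierman, "Distributed optimization via local computation algorithms," 2017.

[2] P. London, S. Vardi, and A. Wierman, "Logarithmic communication for distributed optimization in multi-agent systems," *Proc. ACM Meas. Anal. Comput. Syst.*, 2019.

[3] R. Rubinfeld, G. Tamir, S. Vardi, and N. Xie, "Fast local computation algorithms," *ICS*, 2011.

[4] Y. Mansour, A. Rubinstein, S. Vardi, and N. Xie, "Converting online algorithms to local computation algorithms," *ICALP*, 2012.

[5] O. Reingold and S. Vardi, "New techniques and tighter bounds for local computation algorithms," *J. Comput. Syst. Sci.*, 2016.

[6] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," *SODA*, 2006.

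[7] M. Parnas and D. Ron, "Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms," *Theor. Comput. Sci.*, 2007.

[8] S. Mitrović, S. Ramachandran, R. Rubinfeld, and M. Singhal, "Improved local computation algorithms for greedy set cover via retroactive updates," arXiv:2603.23715, 2026.

[9] E. Cohen and M. Roghani, "Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries," arXiv:2611.06024, 2026.

[10] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, 1994.

[11] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos, "Space efficient approximation to maximum matching size from uniform edge samples," *SODA*, 2020.

[12] M. Ghaffari, "Local computation of maximal independent set," *FOCS*, 2022.

[13] S. Behnezhad, M. Roghani, and A. Rubinstein, "Local computation algorithms for maximum matching: New lower bounds," *FOCS*, 2023; arXiv:2311.09359.

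[14] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, 1998.

[15] S. H. Low and D. E. Lapsley, "Optimization flow control. I. Basic algorithm and convergence," *IEEE/ACM Trans. Netw.*, 1999.

[16] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, 2000.

[17] J. Marašević, C. Stein, and G. Zussman, "A fast distributed stateless algorithm for $\alpha$-fair packing problems," arXiv:1502.03372.

[18] J. Diakonikolas, M. Fazel, and L. Orecchia, "Fair packing and covering on a relative scale," arXiv:1808.02517.

[19] F. Criado, D. Martínez-Rubio, and S. Pokutta, "Fast algorithms for packing proportional fairness and its dual," arXiv:2109.03678.

[20] A. Beck, A. Nedić, A. Ozdaglar, and M. Teboulle, "An $O(1/k)$ gradient method for network resource allocation problems," *IEEE Trans. Control Netw. Syst.*, 2014.

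[21] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, 1983.

[22] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, 2006.

## Appendix

### A. Proof of Lemma 4

*Case (a).* Since $(Ay)_i\ge A_{ij}y_j$, both statements about $y$ follow from (1) and the definition of $b_j$.

To bound $|b|$, let $b_j'=2^{-\Gamma}b_j$. By (1),
$$\sum_{i\sim j}A_{ij}X_i(A_{ij}b_j')\ge2 .$$
The sources with $A_{ij}b_j'\ge q_i^*$ contribute at most $\sum_iA_{ij}x_i^*\le1$ to this sum. The others therefore contribute at least $1$. Spending is nondecreasing in the price, so
$$b_j'\le\sum_{i\sim j:\ A_{ij}b_j'<q_i^*}A_{ij}b_j'\,X_i(A_{ij}b_j')\le\sum_{i\sim j}q_i^*x_i^* .$$
Summing over $j$ gives $|b|\le2^\Gamma kW$.

*Case (b).* We have $A^T\xi\le\mathbf 1$ and $x_i^*\le\beta\xi_i$. The latter gives $f_i'(\xi_i)\le\beta^\Gamma q_i^*$. Hence
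$$|b|\le k\beta^{\Gamma+1}\langle y^*,A^T\xi\rangle\le R_0W .$$

The link that attains the minimum in the definition of $\xi_i$ shows that $(Ab)_i\ge f_i'(\xi_i)$. So $y\ge b/s$ implies $x_i(y)\le s^\Gamma\xi_i$, and thus $A_{ij}x_i(y)\le s^\Gamma/\beta\le s^\Gamma p_{ij}$.

Suppose also that $\ell_j(y)>1$. Then some $i\sim j$ has $A_{ij}x_i(y)>1/\beta$. For this source $x_i(y)>\xi_i$, so $(Ay)_i<f_i'(\xi_i)$. It follows that
$$y_j/\beta<(Ay)_i\,x_i(y)\le s^\Gamma\xi_if_i'(\xi_i)\le s^\Gamma b_j/\beta,$$
and so $y_j<s^\Gamma b_j$. □

### B. Proof of Lemma 5

*Total price.* Let $y\ge h$ and $q=Ay$. The sources with $q_i\ge q_i^*$ spend at most $\sum_iq_ix_i^*\le|y|$ in total. Any other source spends at most $q_i^*x_i^*$ in case (a), and at most $q_i^*x_i(h)$ in case (b). Hence
$$\langle y,\ell(y)\rangle=\sum_iq_ix_i(y)\le|y|+B .$$
The update satisfies
$$h_j\le y_j^{t+1}\le2h_j+y_j^t\min\{2^{17},(1+\ell_j(y^t))/4\}.\tag{5}$$
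So $|y^{t+1}|\le2|h|+|y^t|/2+B/4$, and by induction $|y^t|\le4|h|+B$. This gives the bound on $|y'|$. Clearly $y'\ge h\ge\phi$.

*Loads.* Fix $j$. If $y_j^t\ge\lambda^\Gamma b_j$, then $\ell_j(y^t)\le1$ by Lemma 4, and (5) gives $y_j^{t+1}\le2h_j+y_j^t/2$. By induction, $y_j^t\le4h_j+2^{17}\lambda^\Gamma b_j$ for all $t$. Since $\lambda^{\Gamma+1}\le e^{\Lambda/2}$ and $\Lambda$ is large,
$$y_j^T/h_j\le4+2^{17}e^{\Lambda/2}\le2^T .$$

Call a step *bad* if $\ell_j(y^t)\ge2^{19}$. A bad step multiplies $y_j$ by at least $2^{16}$, and every step multiplies it by at least $1/8$. More than $T/4$ bad steps would give $y_j^T/h_j>2^{4T-3T}$. So at most $T/4$ steps are bad.

By Markov's inequality, each source $i$ has $(Ay^t)_i\le2(A\bar y)_i$ in at least $T/2$ steps. Thus $x_i(y^t)\ge x_i(2\bar y)$ in at least $T/4$ steps that are not bad. Summing the load of $j$ over all steps that are not bad gives
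$$\tfrac T4\,\ell_j(2\bar y)\le2^{19}T .$$
So $\ell_j(2\bar y)\le2^{21}$, and (1) gives $\ell_j(y')\le1$. □

### C. Proof of Lemma 6

Write $q^t=Ay^t$ and $x^t=x(y^t)$. We use (3), (4) and $\theta T\le4$ throughout. Since $y^t\ge(1-\theta)y^{t-1}$, inequality (1) gives
$$x_i^t\le X_i\big((1-\theta)q_i^{t-1}\big)\le(1+2\Gamma\theta)x_i^{t-1}\le2x_i^{t-1}.\tag{6}$$
Fix a link $j$ and put
$$\ell^t=\ell_j(y^t),\qquad G^t=a(\ell^t-1),\qquad E^t=\ell^t-\ell_j(\tilde y^t)\ge0 .$$
If $\ell^t\le1+\delta$, then $\ell_j(\tilde y^t)\le2$, so the measurement overestimates $\ell_j(\tilde y^t)$ by at most $4\eta=\theta/a$. In that case
$$G^t-aE^t-3\theta\ \le\ g_j^t\ \le\ G^t-aE^t-2\theta\ <\ V.\tag{7}$$

The first claim says that overestimating the prices causes little error in total. The error is large only just after a drop in the load, and by (6) the load rises too slowly to drop often.

**Claim 11.** *If $\ell^t\le1+\delta$ for $0\le t\le s$, then $\sum_{t=1}^sE^t\le150\Gamma^3M$.*

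*Proof.* For $t\ge1$ let $r_i^t=\theta(Az^t)_i/q_i^t$, so that $(1-\theta)q_i^{t-1}=(1-r_i^t)q_i^t$. By (6) and (1),
$$(1+2\Gamma\theta)x_i^{t-1}\ge(1-r_i^t)^{-1/\Gamma}x_i^t\ge(1+r_i^t/\Gamma)x_i^t .\tag{8}$$
Next, $\tilde y^{t+1}\le y^{t+1}+2\theta Mz^t$ and $q^{t+1}\ge q^t/2$. Hence $(A\tilde y^{t+1})_i\le(1+4Mr_i^t)q_i^{t+1}$. Using (1), the inequality $(1+u)^{-\Gamma}\ge1-\Gamma u$, and then (6) and (8), we get
$$x_i^{t+1}-x_i(\tilde y^{t+1})\le8\Gamma Mr_i^tx_i^t\le8\Gamma^2M\big((1+2\Gamma\theta)x_i^{t-1}-x_i^t\big).$$
Multiply by $A_{ij}$ and sum over $i$. For $1\le t<s$ this gives
$$E^{t+1}\le8\Gamma^2M(\ell^{t-1}-\ell^t+4\Gamma\theta).$$
These bounds sum to at most $8\Gamma^2M(2+16\Gamma)\le144\Gamma^3M$. Finally, $E^1\le2$. □

**Claim 12.** *If $\ell^t\le1+\delta$ for $0\le t\le s$, then $\sum_{t\in I}G^t\le2\Lambda$ for every interval $I\subseteq[1,s]$.*

*Proof.* Let $1\le t\le s$. If $\tilde y_j^t\ge\lambda^\Gamma b_j$, then $\ell_j(\tilde y^t)\le1$ by Lemma 4. Then (7) gives $g_j^t\le-2\theta$, so $z_j^t\le\max\{2\phi_j,z_j^{t-1}\}$. Otherwise,
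$$z_j^t\le2Mz_j^{t-1}\le\tilde y_j^t/\theta<\lambda^\Gamma b_j/\theta .$$
By induction, $1\le z_j^t/\phi_j\le\lambda^{\Gamma+1}/\theta\le e^\Lambda$.

Since $g_j^t<V$, we have $\log(z_j^t/z_j^{t-1})\ge g_j^t$. So $\sum_{t\in I}g_j^t\le\Lambda$. By (7), Claim 11 and (3),
$$\sum_{t\in I}G^t\le\Lambda+150\Gamma^3Ma+12\le2\Lambda .\qquad\square$$

*Loads.* We show by induction that $\ell^t\le1+\delta$ for all $t$. Suppose this holds up to time $s<T$. By (6), each step up to time $s+1$ raises the load by at most $4\Gamma\theta=\delta/(8\tau)$.

If $s<\tau$, it follows that $\ell^{s+1}\le1+\delta/2+\delta/8$. If $s\ge\tau$, apply Claim 12 to $[s+1-\tau,s]$. Some $t$ in this interval has $G^t\le2\Lambda/\tau\le V/8$, that is, $\ell^t\le1+\delta/8$. Hence $\ell^{s+1}\le1+\delta/4$. This completes the induction. Since $T>\tau$, it also gives $\ell^T\le1+\delta/4$.

Let $\rho=(1-\theta)^T\le1/16$, so that $\sum_t\omega_t=1-\rho$. The weights $\omega_t$ increase to $\omega_T=\theta$. So $\sum_t\omega_tG^t$ is a nonnegative combination of suffix sums, with total coefficient $\theta$. By Claim 12,
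$$(A^T\bar x)_j-1\le\frac{2\theta\Lambda}{a(1-\rho)}\le\frac{\delta^2}{256(1-\rho)}\le\delta^2 .$$

*Objective.* We first show that
$$(1-G^t)z_j^t\le(1-\theta)z_j^{t-1}+4a\phi_j .\tag{9}$$
Note that $1-G^t\le1+a$. There are three cases.

- If the floor attains the maximum in the update, then $z_j^t\le2\phi_j$. The left side is at most $4a\phi_j$.
- If it does not and $g_j^t<-V$, then $z_j^t\le2z_j^{t-1}/M$. By (3), the left side is at most $z_j^{t-1}/2$.
- In the remaining case, (7) gives $z_j^t\le e^{G^t-2\theta+\eta}z_j^{t-1}\le(1-\theta)e^{G^t}z_j^{t-1}$. Now use $1-G^t\le e^{-G^t}$.

Multiply (9) by $\omega_t$ and sum over $t$. The sum telescopes to give
$$a\sum_t\omega_tz_j^t(\ell^t-1)\ge\theta(z_j^T-\rho\phi_j)-4a\phi_j\ge-5a\phi_j .\tag{10}$$

Since $\mathcal L$ is affine in the prices,
$$D(y^t)=(1-\theta)\mathcal L(x^t,y^{t-1})+\theta\mathcal L(x^t,z^t)\le(1-\theta)D(y^{t-1})+\theta\mathcal L(x^t,z^t).$$
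Unroll this recursion, apply (10) to every link, and use the concavity of $f$. As $5|\phi|\le\varepsilon W/48\le\delta^2W$, we obtain
$$0\le\operatorname{gap}(y^T)\le\rho\operatorname{gap}(y^0)+(1-\rho)\big(f(\bar x)-\mathrm{OPT}\big)+\delta^2W .\tag{11}$$

By (2) and the bound on the loads of $\bar x$, we have $f(\bar x)-\mathrm{OPT}\le\delta^2W$. This gives the bound on $\operatorname{gap}(y^T)$. If $\operatorname{gap}(y^0)\le16\delta^2W$, then (11) also gives
$$\mathrm{OPT}-f(\bar x)\le\frac{2\delta^2W}{1-\rho}\le3\delta^2W.\qquad\square$$

### D. Proof of Lemma 7

Say that a coin has *rate* $Z$ if its expected cost is at most $Z$ times its probability of heads. We define the execution and the coins together, level by level. Every toss uses fresh randomness. Coins on level $0$ always show heads and have rate $1$.

*Forms.* Let $u=\sum_sc_sv_s$, where the coins of the $v_s$ have rate $Z$. Choose $s$ with probability $c_s\pi(v_s)/\pi(u)$ and toss the coin of $v_s$. The probability of heads is $u/\pi(u)$, and the rate is still $Z$.

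*Estimates.* Toss the coin of $u$ until $N$ heads have appeared. If this takes $J$ tosses, put $\hat u=N\pi(u)/J$. The variable $J$ is a sum of $N$ independent geometric variables, so $u/\hat u$ has mean $1$ and variance at most $1/N$. Chebyshev's inequality gives the stated error bound. By Wald's identity, the expected cost is at most $NZ$.

*Rules.* Consider a rule $v\approx_\eta F(u_1,\dots,u_r)$ on a level of size $K$, and suppose that all lower coins have rate $Z$. The values already defined extend to an execution. Hence $\chi=F(u_1,\dots,u_r)/u_1$ lies in $[1/K,K]$. The coin of $v$ works as follows.

1. Toss the coin of $u_1$. On tails, return tails.
2. Otherwise estimate each $u_s$ with $N=\lceil10^6K^7\rceil$. Let $\hat\chi$ be the point of $[1/K,K]$ nearest to $F(\hat u_1,\dots,\hat u_r)/\hat u_1$.
3. Return heads with probability $\hat\chi/K$.

We *define* $v=e^{\eta/2}u_1\,\mathbb E\hat\chi$. The probability of heads is then exactly $v/\pi(v)$.

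To check that $v$ obeys its rule, take $\zeta=1/(100K^2)$. Except with probability at most $3/(N\zeta^2)\le0.03/K^3$, all the estimates have $|\log(\hat u_s/u_s)|\le2\zeta$. On this event,
$$|\log(\hat\chi/\chi)|\le2\zeta(K+1)\le0.03/K,$$
so $|\hat\chi/\chi-1|\le0.06/K$. In every case $|\hat\chi/\chi-1|\le K^2$. Therefore
$$|\mathbb E\hat\chi/\chi-1|\le0.09/K\le\eta/10,$$
which implies $F\le v\le e^\eta F$.

Finally, let $P=u_1/\pi(u_1)$. The new coin has expected cost at most $PZ+3PNZ$, and it shows heads with probability at least $P/K^2$. Its rate is thus at most $4NK^2Z=K^{O(1)}Z$. Multiplying these factors over the levels proves the lemma. □

### E. Proof of Corollary 3

We may assume that $\varepsilon\le1/2$. We may also assume that $f_i(0)=0$, since restoring a nonnegative constant only improves the ratio. Sources with $f_i\equiv0$ receive rate $0$ and are ignored, as are links left without sources.

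Let $u_i=\min_{j\sim i}c_j/A_{ij}$. Every feasible $x$ has $x\le u$, and $u/\beta$ is feasible. By concavity, the optimal value $f^*$ satisfies $f(u)\le\beta f^*$.

Let $\mu_i$ be the measure on $(0,u_i]$ for which $\mu_i([x,u_i])$ is the left derivative of $f_i$ at $x$. Then
$$f_i(x)=\int\min\{x,s\}\,d\mu_i(s)\qquad(0\le x\le u_i).$$
Put $\Gamma=\varepsilon^{-1}\log(e\beta/\varepsilon)$, and define
$$\psi(r)=\int_0^r\min\{t^{-1/\Gamma},t^{-\Gamma}\}\,dt,\qquad \tilde f_i(x)=\int s\,\psi(x/s)\,d\mu_i(s).$$
The derivative $\tilde f_i'(x)=\int\psi'(x/s)\,d\mu_i(s)$ is finite, because $\psi'(t)\le1/t$ and $\int s\,d\mu_i=f_i(u_i)$. The function $\psi$ has curvature in $[1/\Gamma,\Gamma]$. The defining inequalities are linear in the derivative, so they hold for $\tilde f_i$ as well.

On $[0,1]$ we have $\psi(r)=r^{1-1/\Gamma}/(1-1/\Gamma)$, and $r^{-1/\Gamma}\le e^\varepsilon$ when $r\ge\varepsilon/\beta$. Also $\psi(\infty)=(\Gamma+1)/(\Gamma-1)$. Since $\psi$ is increasing,
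$$\min\{r,1\}\le\psi(r)\le(1+O(\varepsilon))\big(\min\{r,1\}+\varepsilon/\beta\big).$$
Integrating, we find that every feasible $x$ satisfies
$$f(x)\le\tilde f(x)\le(1+O(\varepsilon))\big(f(x)+\varepsilon f^*\big).$$

Each source can construct $\tilde f_i$ by itself. Theorem 1(b), applied to $\tilde f$, gives with high probability a feasible $x$ with $\tilde f(x)\ge f^*/(1+\varepsilon)$. Hence $f(x)\ge(1-O(\varepsilon))f^*$. Since $\Gamma$ is polynomial in $\varepsilon^{-1}\log\sigma$, the message bound is as stated. Rescaling $\varepsilon$ by a constant completes the proof. □
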